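\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\title{Spectral Matching for Minimax-Optimal\\ $k$-Subset Selection from Corrupted Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data pruning replaces a large training set by $k$ of its points. When a fraction $\psi<1/2$ of the data is adversarial, a natural strategy is to estimate the clean mean robustly and then select a subset whose mean matches the estimate. Geometric Median Matching does this at rate $O(1/k)$. However, its hidden constant depends on the corrupted points, and its limiting error scales with the total variance even when $\psi=0$.

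We determine the optimal cost of the matching step up to an absolute constant, for every corruption level, dimension and clean spectrum. Our polynomial-time method, Spectral Matching, converts \emph{any} estimate into $k$ distinct points. Their mean squared error is at most that of the estimate, with coefficient one, plus an explicit term $5\gE_k$. No method can guarantee an excess below $\gE_k/768$. For clean data of rank $d$ and radius $R$ in dimension $D$, the optimal excess has order $R^2\min\{D,\,k,\,d+\sqrt{\psi dk}\}/k^2$. Thus corruption creates a $k^{-3/2}$ regime between the Monte Carlo and herding rates. A deterministic variant, given only $\psi$, attains the minimax order of the total selection error up to the breakdown point. We need no interior-point condition and no bound on the outliers.
\end{abstract}

\section{\textsc{Introduction}}

The cost of training a model grows with the size of its dataset, which makes small representative subsets valuable. A standard measure of a subset $S$ is the distance between its mean embedding $\mu_S$ and that of the data it should represent. Large datasets also contain mislabeled, damaged and malicious examples. The relevant reference is then the mean $\mu_G$ of the unknown clean part $G$.

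\subsection{\textsc{Robustness vs Compression}}

Acharya, Sanghavi, Dimakis and Dhillon \cite{gmm} address this problem by herding towards the geometric median. Let $\sigma^2$ be the total variance of the clean points. For an exact median, their Theorem~1 states that $\mu_S$ approaches, at rate $O(1/k)$, the ball around $\mu_G$ of squared radius
\begin{equation}\label{eq:old}
\delta_0^2=\frac{8(1-\psi)^2}{(1-2\psi)^2}\,\sigma^2 .
\end{equation}
They deduce $\|\mu_S-\mu_G\|^2\le2\delta_0^2+O(1/k^2)$.

This guarantee has three limitations. The hidden constant involves the norms of the outliers and the radius of a ball inside the corrupted convex hull, so the adversary can influence it. The analysis allows a point to be selected repeatedly. Finally, $\delta_0$ does not vanish with $\psi$, and it involves the trace of the covariance where the top eigenvalue would suffice.

Better mean estimators are known, as are better compression methods for clean data. Composing them leaves a gap, because outliers that are harmless for estimation can still reduce compression to the Monte Carlo rate (Section~\ref{sec:vuln}).

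\subsection{\textsc{Overview of the Approach}}

We first compute a leading eigenspace $V$ of the corrupted data. The adversary can enlarge $V$, but each added direction uses up part of its budget. We then choose fractional weights that match the target, charging each point for its squared distance from $V$. Last, we round the weights to a $k$-subset. The charge pays for the rounding variance outside $V$, and this preserves the coefficient one on the error of the target.

\subsection{\textsc{Contributions}}
\begin{itemize}
\item \textbf{A sharp matching inequality.} For every target $z$, we obtain $k$ distinct points with $\E\|\mu_S-\mu_G\|^2\le\|z-\mu_G\|^2+5\gE_k$ (Theorem~\ref{th:upper}). In the setting of \cite{gmm}, a special case gives $\delta_0^2+\frac32DR^2/k^2$.
\item \textbf{Optimality for every spectrum.} The term $\gE_k$ is necessary up to an absolute constant whenever $n\ge4k$, regardless of running time (Theorem~\ref{th:lower}).
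\item \textbf{A deterministic version without tuning.} It needs only the data, $z$ and $k$ (Theorem~\ref{th:det}). With the geometric median as target, its squared radius is at most half of \eqref{eq:old}.
\item \textbf{The minimax selection error.} Let $\lambda_j$ be the clean covariance eigenvalues. For $n\ge 4k$, the best worst-case value of $\|\mu_S-\mu_G\|$ has order
\[
\min\Big\{\sqrt{\tfrac{\psi\lambda_1}{1-2\psi}},\ \psi R\Big\}+\Big(\sum_j\min\Big\{\frac{\lambda_j}{k},\frac{R^2}{k^2}\Big\}\Big)^{1/2},
\]
and we attain it in polynomial time (Theorem~\ref{th:total}).
\end{itemize}

\section{\textsc{Related Work}}

\paragraph{\textsc{Herding and Thinning.}}
The $O(1/k)$ analysis of herding \cite{cws} needs an interior-point condition, which fails in typical infinite-dimensional spaces \cite{blo}. Discrepancy methods avoid this condition \cite{hs,kt}. They give the rate $R\min\{\sqrt D/k,1/\sqrt k\}$ in dimension $D$; see \cite{bn}. Low-rank thinning \cite{lrt} bounds the squared error by $O(rR^2/k^2+\lambda_{r+1}(K)/k)$, where $K$ is the Gram matrix of the input. That bound concerns the input mean and the input spectrum, both of which are corrupted here. Debiased compression \cite{ldm} corrects a biased input using a kernel with mean zero under the target distribution, which we do not have.

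\paragraph{\textsc{Robust Mean Estimation.}}
Efficient estimators that avoid a polynomial loss in the dimension originate in \cite{dkk,lrv}. Chen, Sridharan and Steurer \cite{css} attain the optimal order $\sqrt{\psi\lambda_1/(1-2\psi)}$ for all $\psi<1/2$. Allouah et al.\ \cite{nnm} prove \eqref{eq:old} for the geometric median with $4$ in place of $8$. These works return a vector. Our contribution concerns turning such a vector into a small subset, and we claim no new estimation rate.

\paragraph{\textsc{Connection to Rounding and Aggregation.}}
Our rounding lemma is a variant of known techniques: the cube method \cite{dt}, Bansal's iterated randomized rounding \cite{ban}, and Larsen's walk in low eigenspaces \cite{lar}. Matching leading eigenfunctions while controlling the residual diagonal is used for weighted quadrature in \cite{hol}. Obtaining coefficient one from strong convexity and a variance penalty is the idea behind $Q$-aggregation \cite{drz}. To our knowledge, the rate $\gE_k$ under corruption, the selector that attains it, and the matching lower bound are new.

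\section{\textsc{Problem Setup: Robust Subset Selection}}

\subsection{\textsc{Corruption Model}}

We observe embeddings $x_1,\dots,x_n$ in a real Hilbert space $\gH$. Let $D\le n$ bound the dimension of their span. For $S\subseteq[n]$, write $\mu_S=|S|^{-1}\sum_{i\in S}x_i$. A $k$-subset consists of $k$ distinct indices. For kernel embeddings, $\|\mu_S-\mu_G\|$ is the maximum mean discrepancy between the two empirical distributions.

\begin{definition}[\textbf{Gross Corruption}]
Fix an integer $0\le f<n/2$ and put $\psi=f/n$. The clean set is an unknown $G\subseteq[n]$ with $|G|\ge n-f$. The points outside $G$ are arbitrary.
\end{definition}

We write $\sigma^2=|G|^{-1}\sum_{i\in G}\|x_i-\mu_G\|^2$. The data are fixed throughout, and expectations refer to the randomness of the selector.

\subsection{\textsc{Spectrum of the Clean Embeddings}}

\begin{definition}[\textbf{Regularity}]
Let $R>0$ and $\lambda_1\ge\dots\ge\lambda_D\ge0$ with $\sum_j\lambda_j\le R^2$. The set $G$ is \emph{$(\lambda,R)$-regular about $c$} if $\|x_i-c\|\le R$ for $i\in G$ and, for each $j$, the $j$-th largest eigenvalue of $|G|^{-1}\sum_{i\in G}(x_i-c)(x_i-c)^\top$ is at most $\lambda_j$.
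\end{definition}

We use $c=0$, which gives the eigenvalues of the normalized clean kernel matrix, and $c=\mu_G$, which gives those of the covariance. Every clean set is regular for its own radius and spectrum. Define
\begin{equation}\label{eq:rate}
\begin{gathered}
A(\gamma)=\sum_j\min\{\lambda_j,\gamma\},\qquad \Phi_k^2=\frac{A(R^2/k)}{k},\\
\gE_k=\min\bigg\{\frac{DR^2}{k^2},\ \min_{R^2/k\le\gamma\le\infty}\Big[\frac{A(\gamma)}{k}+\frac{\psi R^4}{\gamma k^2}\Big]\bigg\}.
\end{gathered}
\end{equation}
When $\psi=0$, we have $\gE_k=\Phi_k^2$.

\section{\textsc{Warm-Up: $k$-Subset Selection via Rounding}}

For $I\subseteq[n]$, let $P_I=\{p\in[0,1]^I:\sum_ip_i=k\}$ and $\mu(p)=\frac1k\sum_ip_ix_i$. The integral points of $P_I$ are the $k$-subsets of $I$.

\begin{lemma}[\textbf{Rounding}]\label{lem:round}
Suppose $\|x_i\|\le R$ for $i\in I$, and let $p\in P_I$. Let $V$ be a subspace of dimension $s$, and let $Q$ project orthogonally onto $V^\perp$. In polynomial time one can draw a $k$-subset $S\subseteq I$ such that, for all $a\in\gH$,
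\begin{equation}\label{eq:round}
\E\|\mu_S-a\|^2\le\|\mu(p)-a\|^2+\ell(p)+\frac{3sR^2}{2k^2},
\qquad \ell(p):=\frac{2}{k^2}\sum_{i\in I}p_i\|Qx_i\|^2 .
\end{equation}
For any one given $a$, a subset meeting this bound can be found deterministically in polynomial time.
\end{lemma}

If $G$ were known, we could take $p$ uniform on $G$ and let $V$ be spanned by the clean eigenvectors with eigenvalue above $R^2/k$. This gives $\|\mu_S-\mu_G\|^2\le2\Phi_k^2$.

\subsection{\textsc{Why Corruption Slows Compression}}\label{sec:vuln}

Let the clean points have rank $d$. Let the $f$ outliers have norm $R$ and be orthogonal to each other and to the clean points. In the new directions, the mean has norm only $R\sqrt{f}/n$ and the second moment has operator norm only $R^2/n$. A filter that looks for large variance therefore has no reason to remove them. Yet every unbiased rounding of the uniform weights has variance at least
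\[
f\cdot\frac kn\Big(1-\frac kn\Big)\frac{R^2}{k^2}=\Big(1-\frac kn\Big)\frac{\psi R^2}{k},
\]
compared with $O(dR^2/k^2)$ on clean data. The weights must be chosen with their rounding cost in mind.

\section{\textsc{Spectral Matching}}

\subsection{\textsc{Robust Mean Estimation}}

Any estimator can supply the target. We record two choices in the deterministic form we need. Both are proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:gm}
Every geometric median $z$ of $x_1,\dots,x_n$ satisfies $\|z-\mu_G\|^2\le\sigma^2/(1-2\psi)$.
\end{lemma}

The proof uses the first-order condition, as in \cite{min}. The same coefficient appears for binary majority vote in \cite{pde}.

\begin{lemma}\label{lem:est}
From the data and $f$, one can compute in polynomial time a point $z$ with the following property. If $G$ is $(\lambda,R)$-regular about $\mu_G$, then
\[
\|z-\mu_G\|\le12\,b,\qquad b:=\min\bigg\{\sqrt{\frac{\psi\lambda_1}{1-2\psi}},\ \frac{\psi R}{1-\psi}\bigg\}.
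\]
\end{lemma}

The first rate is that of \cite{css}. Our proof follows their overlap idea and the resilience argument of \cite{scv}.

\subsection{\textsc{Penalized Moment Matching}}

\begin{algorithm}[ht]
\caption{\textsc{Spectral Matching}}\label{alg}
\textbf{Input:} data, target $z$, size $k$, radius $R$, threshold $\gamma\in[0,\infty]$.
\begin{enumerate}
\item (discard distant points) Set $I=\{i:\|x_i\|\le R\}$ and $M=\frac1n\sum_{i\in I}x_ix_i^\top$.
\item (find the leading subspace) Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue greater than $\gamma/2$. Define $s$, $Q$ and $\ell$ as in Lemma~\ref{lem:round}.
\item (match the target) Let $\hat p$ minimize $J(p)=\|\mu(p)-z\|^2+\ell(p)$ over $P_I$.
\item (round) Return the subset obtained from $\hat p$ and $V$ by Lemma~\ref{lem:round}.
\end{enumerate}
\end{algorithm}

The threshold in Algorithm~\ref{alg} balances two costs. The clean points have mean squared distance at most $A(\gamma)$ from $V$. The adversary contributes at most $2\psi R^2/\gamma$ to our bound on $\dim V$.

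\subsection{\textsc{Theoretical Guarantee}}

\begin{theorem}[\textbf{Sharp Matching}]\label{th:upper}
Let $G$ be $(\lambda,R)$-regular about $0$, and let $1\le k\le|G|$. Let $z\in\gH$ be arbitrary, possibly computed from the data. Algorithm~\ref{alg} returns a $k$-subset with
\[
\E\|\mu_S-\mu_G\|^2\le\|z-\mu_G\|^2+
\begin{cases}
\dfrac{5A(\gamma)}{k}+\dfrac{3\psi R^4}{\gamma k^2}, & R^2/k\le\gamma\le\infty,\\[3mm]
\dfrac{3DR^2}{2k^2}, & \gamma=0.
\end{cases}
\]
With the best $\gamma$, this gives $\E\|\mu_S-\mu_G\|^2\le\|z-\mu_G\|^2+5\gE_k$.
\end{theorem}

Every error bound for a robust estimator therefore transfers to subsets with its leading constant intact. This includes the approximate medians used in \cite{gmm}. For the exact median and $\gamma=0$, Lemma~\ref{lem:gm} gives
\[
\E\|\mu_S-\mu_G\|^2\le\frac{\sigma^2}{1-2\psi}+\frac{3DR^2}{2k^2}.
\]
The first term is at least $16$ times smaller than the term $2\delta_0^2$ of \cite{gmm}.

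\begin{theorem}[\textbf{Optimality}]\label{th:lower}
Fix any $\lambda,R,D,f$ as above, and let $n\ge4k$. There are points $x_1,\dots,x_n\in\mathbb R^D$ and a target $z$ with the following property. For every random choice $S$ of $k$ indices, even with repetition, some clean set $G$ that is $(\lambda,R)$-regular about $0$ satisfies
\[
\E\|\mu_S-\mu_G\|^2\ge\|z-\mu_G\|^2+\gE_k/768 .
\]
\end{theorem}

The minimax excess error is thus of order $\gE_k$. Optimizing \eqref{eq:rate} gives the following rates.
\begin{itemize}
\item \textbf{Rank $d$.} If $\lambda_j=R^2/d$ for $j\le d$, then $\gE_k\asymp R^2\min\{D,\,k,\,d+\sqrt{\psi dk}\}/k^2$. For fixed $d$ and $\psi>0$, the dimension-free rate is $k^{-3/2}$.
\item \textbf{Polynomial decay.} If $\lambda_j\le R^2j^{-a}$ with $a>1$, then
\[
\gE_k\lesssim_a R^2\Big(k^{-2+1/a}+k^{-1}(\psi/k)^{(a-1)/(2a-1)}\Big).
\]
\item \textbf{Any spectrum.} Since $A(t\gamma)\le tA(\gamma)$ for $t\ge1$, we have $\gE_k\le\Phi_k^2+2\Phi_k\sqrt{\psi R^2/k}$. The cost $\psi R^2/k$ from Section~\ref{sec:vuln} is replaced by twice its geometric mean with the clean cost $\Phi_k^2$.
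\end{itemize}

Theorem~\ref{th:upper} tunes $\gamma$ to the spectrum. Some tuning is unavoidable for an inequality of that form (Appendix~\ref{app:tune}). Both tuning and randomness can be removed at the price of doubling the radius.

\begin{theorem}[\textbf{Deterministic Matching}]\label{th:det}
A deterministic polynomial-time algorithm, given only the data, $z$ and $k$, returns a $k$-subset with the following property. For every clean set $G$ with $|G|\ge k$ that is $(\lambda,R)$-regular about $\mu_G$,
\[
\|\mu_S-z\|^2\le\|z-\mu_G\|^2+40\gE_k,
\qquad\text{hence}\qquad
\|\mu_S-\mu_G\|\le2\|z-\mu_G\|+\sqrt{40\gE_k}.
\]
\end{theorem}

With the geometric median as target, the squared radius is at most $4\sigma^2/(1-2\psi)\le\delta_0^2/2$, and $\psi$ need not be known. With the target of Lemma~\ref{lem:est}, the whole procedure is minimax optimal.

\begin{theorem}[\textbf{Minimax Selection Error}]\label{th:total}
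Let $k\le n-f$. A deterministic polynomial-time algorithm, given the data, $f$ and $k$, returns a $k$-subset with
\[
\|\mu_S-\mu_G\|\le31\,b+8\,\Phi_k
\]
whenever $G$ is $(\lambda,R)$-regular about $\mu_G$. If $n\ge4k$, then for every $(\lambda,R)$, every randomized selector has $\E\|\mu_S-\mu_G\|\ge(b+\Phi_k)/15$ on some such instance.
\end{theorem}

\subsection{\textsc{Computational Considerations}}

We count real arithmetic operations. Symmetric eigenproblems and convex quadratic or semidefinite programs of polynomial size are treated as polynomial-time primitives. Only inner products are needed, so all steps can be carried out from a kernel matrix.

Algorithm~\ref{alg} uses one eigendecomposition, one quadratic program and at most $n$ rounding steps, each involving at most $2s+2$ points. Suppose the program is solved only until $\langle\nabla J(\hat p),p-\hat p\rangle\ge-\epsilon$ for all $p\in P_I$. Then the proof of Theorem~\ref{th:upper} gives the same bound plus $\epsilon$. Theorem~\ref{th:det} uses $O(n^3)$ runs, and Theorem~\ref{th:total} adds one semidefinite program.

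\section{\textsc{Conclusion and Limitations}}

We have determined, up to absolute constants, both the cost of replacing a robust estimate by a $k$-subset and the total error of robust subset selection. The results are theoretical, and we report no experiments. They control the mean embedding, so the subset may still contain outliers. Subsets for different $k$ need not be nested.

Theorem~\ref{th:lower} concerns inequalities with coefficient one. With a larger coefficient the corruption term can be avoided by exhaustive search: the subset closest to $z$ has error at most $2\|z-\mu_G\|+\sqrt2\,\Phi_k$. We do not know whether a polynomial-time method achieves this order for every target.

\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{\textsc{Notation}}

For a positive semidefinite operator $T$ of finite rank, let $\lambda_j(T)$ be its $j$-th largest eigenvalue, and put $A_T(\gamma)=\sum_j\min\{\lambda_j(T),\gamma\}$. Let $Q_U$ project onto $U^\perp$. By Ky Fan's principle, the minimum of $\tr(Q_UT)$ over $r$-dimensional subspaces $U$ is $\sum_{j>r}\lambda_j(T)$. Hence, for $0<\gamma<\infty$,
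\begin{equation}\label{eq:var}
A_T(\gamma)=\min_U\big\{\gamma\dim U+\tr(Q_UT)\big\}.
\end{equation}
We write $M_G=|G|^{-1}\sum_{i\in G}x_ix_i^\top$ and $p^G=(k/|G|)\mathbf 1_G$. The vectors $e_j$ form the standard basis of $\mathbb R^D$.

\section{\textsc{Proof of Lemma~\ref{lem:round}}}

For $q\in P_I$, define
\[
\Pi_a(q)=\|\mu(q)-a\|^2+\frac2{k^2}\sum_iq_i(1-q_i)\|Qx_i\|^2 .
\]
Start at $q=p$. While $q$ has at least $2s+2$ fractional coordinates, choose a set $F$ of exactly $2s+2$ of them and make the following step.

\paragraph{Choosing a direction.}
Write $Qx_i=c_iu_i$ with $c_i=\|Qx_i\|$ and $\|u_i\|\le1$. The Gram matrix of $(u_i)_{i\in F}$ has trace at most $2s+2$, so at most $s$ of its eigenvalues exceed $2$. Require of $h\in\mathbb R^F$ that
\begin{itemize}
\item $\sum_ih_i=0$;
\item $\sum_ih_ix_i$ is orthogonal to $V$;
\item $(c_ih_i)_{i\in F}$ is orthogonal to the eigenvectors with eigenvalue above $2$.
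\end{itemize}
These are at most $2s+1$ homogeneous equations, so they have a nonzero solution $h$. It satisfies
\[
\Big\|\sum_ih_ix_i\Big\|^2=\Big\|\sum_ic_ih_iu_i\Big\|^2\le2\sum_ih_i^2\|Qx_i\|^2 .
\]
The quadratic $\theta\mapsto\Pi_a(q+\theta h)$ is therefore concave, for every $a$.

\paragraph{Taking a step.}
The values of $\theta$ with $q+\theta h\in P_I$ form an interval $[\theta_-,\theta_+]$ with $\theta_-<0<\theta_+$. Move to one of its endpoints, with probabilities chosen so that $\E\theta=0$. At least one more coordinate becomes integral. By Jensen's inequality, $\Pi_a$ does not increase in expectation. The step does not depend on $a$.

\paragraph{Finishing.}
The process stops at a point $q'$ with at most $2s+1$ fractional coordinates, and
\[
\E\|\mu(q')-a\|^2\le\Pi_a(p)\le\|\mu(p)-a\|^2+\ell(p).
\]
If $s=0$, then $q'$ is integral, because its coordinates sum to an integer. If $s\ge1$, run the process again from $q'$ with $V=\{0\}$. By the case $s=0$, this ends at an integral point. It increases the expected squared distance to $a$ by at most
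\[
\frac2{k^2}\sum_iq'_i(1-q'_i)\|x_i\|^2\le\frac{(2s+1)R^2}{2k^2}\le\frac{3sR^2}{2k^2}.
\]
For the deterministic statement, always move to the endpoint with the smaller potential. By concavity, the potential never increases within either phase. \qed

\section{\textsc{Proof of Theorem~\ref{th:upper}}}

We first bound the cost of the clean weights $p^G$, and then compare $\hat p$ with them.

\subsection{\textsc{Bounding the Cost of the Clean Weights}}

\begin{lemma}\label{lem:cost}
Let $I\supseteq G$ be any set with $\|x_i\|\le R$ for $i\in I$. Define $M,V,s,\ell$ from $I$ and $\gamma$ as in Algorithm~\ref{alg}. Then
\[
\ell(p^G)+\frac{3sR^2}{2k^2}\le
\begin{cases}
5A_{M_G}(\gamma)/k+3\psi R^4/(\gamma k^2), & R^2/k\le\gamma\le\infty,\\
3DR^2/(2k^2), & \gamma=0.
\end{cases}
\]
\end{lemma}

\begin{proof}
Note that $\ell(p^G)=\frac2k\tr(QM_GQ)$. If $\gamma=0$, then $V$ is the span of the retained points, so $\ell=0$ and $s\le D$. If $\gamma=\infty$, then $s=0$ and $\ell(p^G)=2A_{M_G}(\infty)/k$. Now let $R^2/k\le\gamma<\infty$.

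Since $|G|>n/2$, we have $M_G\preceq2M$. Every eigenvalue of $QM_GQ$ is therefore at most $2\|QMQ\|\le\gamma$. The min-max principle also gives $\lambda_j(QM_GQ)\le\lambda_j(M_G)$. Hence
\begin{equation}\label{eq:pen}
\ell(p^G)\le2A_{M_G}(\gamma)/k .
\end{equation}

Next, $M\preceq M_G+T$, where $T=\frac1n\sum_{i\in I\setminus G}x_ix_i^\top$ has trace at most $\psi R^2$. Each of the $s$ leading eigenvalues of $M$ contributes at least $\gamma/2$ to $A_M(\gamma)$. By \eqref{eq:var},
\[
s\gamma/2\le A_M(\gamma)\le A_{M_G}(\gamma)+\psi R^2 .
\]
Since $\gamma\ge R^2/k$, this gives
\[
\frac{3sR^2}{2k^2}\le\frac{3A_{M_G}(\gamma)}{k}+\frac{3\psi R^4}{\gamma k^2}.
\]
Adding \eqref{eq:pen} proves the lemma.
\end{proof}

\subsection{\textsc{Comparing with the Optimal Weights}}

Since $G\subseteq I$ and $k\le|G|$, we have $p^G\in P_I$, and $\mu(p^G)=\mu_G$. The penalty $\ell$ is linear, so
\[
J(p^G)=J(\hat p)+\langle\nabla J(\hat p),p^G-\hat p\rangle+\|\mu_G-\mu(\hat p)\|^2 .
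\]
The middle term is nonnegative because $\hat p$ is optimal. Also $J(\hat p)\ge\ell(\hat p)$. Therefore
\[
\|\mu(\hat p)-\mu_G\|^2+\ell(\hat p)\le J(p^G)=\|z-\mu_G\|^2+\ell(p^G).
\]
Lemma~\ref{lem:round} with $a=\mu_G$ now gives
\[
\E\|\mu_S-\mu_G\|^2\le\|z-\mu_G\|^2+\ell(p^G)+\frac{3sR^2}{2k^2}.
\]
The theorem follows from Lemma~\ref{lem:cost} and $A_{M_G}\le A$. \qed

\section{\textsc{Proof of Theorem~\ref{th:lower}}}

By scaling, assume $R=1$. We use repeatedly that a diagonal matrix whose $j$-th entry is at most $\lambda_j$ has $j$-th largest eigenvalue at most $\lambda_j$.

\subsection{\textsc{The Cost of Compression}}

\begin{lemma}\label{lem:clean}
Let $n\ge4k$. There is a dataset for which $G=[n]$ is $(\lambda,1)$-regular about both $0$ and $\mu_G$, and every multiset $S$ of $k$ indices has $\|\mu_S-\mu_G\|^2\ge\Phi_k^2/192$.
\end{lemma}

\begin{proof}
In both constructions below, the points have norm at most $1/2$, and $M_G$ is diagonal with $j$-th entry at most $\lambda_j$. The covariance is dominated by $M_G$, so both regularity claims follow. Put
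\[
H=\sum_{j\le\min\{2k,D\}}\min\{\lambda_j/k,\,1/k^2\},\qquad \tau=\sum_{j>2k}\lambda_j .
\]
Then $\Phi_k^2\le H+\tau/k$.

\emph{Case $\tau/k\le2H$.} Let $\theta=\lfloor n/(2k)\rfloor/n\in[\frac1{4k},\frac1{2k}]$ and $a_j^2=\min\{\lambda_j/\theta,1/4\}$. For each $j\le\min\{2k,D\}$, place $\theta n$ points at $a_je_j$. Place the remaining points at $0$. Coordinate $j$ of $\mu_G$ is $a_j\theta$, while that of $\mu_S$ is an integer multiple of $a_j/k$. Hence
\[
\|\mu_S-\mu_G\|^2\ge\sum_ja_j^2\theta^2\ge H/64\ge\Phi_k^2/192 .
\]

\emph{Case $\tau/k>2H$.} Here $D>2k$. Since $\sum_j\lambda_j\le1$, we have $\lambda_{2k+1}\le1/k$, and so $H\ge2\lambda_{2k+1}$. Thus $\lambda_j\le\tau/(4k)$ for $j>2k$. Moreover, $\sum_{j>2k}\lfloor2n\lambda_j/\tau\rfloor\ge2n-D\ge n$. We may therefore choose integers $0\le n_j\le2n\lambda_j/\tau$, for $j>2k$, that sum to $n$. Place $n_j$ points at $\frac12\sqrt\tau\,e_j$, and note that $n_j/n\le1/(2k)$. If $S$ takes $k_j$ points from group $j$, then
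\[
\|\mu_S-\mu_G\|^2\ge\frac\tau4\sum_{j:\,k_j\ge1}\Big(\frac{k_j}{2k}\Big)^2\ge\frac{\tau}{16k}\ge\frac{\Phi_k^2}{24}.\qedhere
\]
\end{proof}

If $\gE_k\le4\Phi_k^2$, Lemma~\ref{lem:clean} with $z=\mu_G$ proves the theorem.

\subsection{\textsc{The Cost of Corruption}}

Assume now that $\gE_k>4\Phi_k^2$. We hide the clean directions among $N$ identical clusters.

\paragraph{Parameters.}
Let $d=\#\{j:\lambda_j\ge1/k\}$, so that $\Phi_k^2=d/k^2+\frac1k\sum_{j>d}\lambda_j$. If $d$ were $0$, taking $\gamma=\infty$ in \eqref{eq:rate} would give $\gE_k\le\Phi_k^2$. So $d\ge1$ and $k^2\gE_k>4d$. Put
\[
N=\lfloor k^2\gE_k/2\rfloor,\qquad \gamma=2\psi/N .
\]
Then $2d\le N\le D$ and $N\ge k^2\gE_k/3$. The threshold $1/k$ in \eqref{eq:rate} gives $\gE_k\le\Phi_k^2+\psi/k$, so $\gE_k\le4\psi/(3k)$ and $N\le2\psi k/3$. In particular, $N\le f$ and $\gamma\ge1/k$. We may thus use this $\gamma$ in \eqref{eq:rate}, which yields $A(\gamma)\ge k\gE_k-N/(2k)$. Consequently
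\begin{equation}\label{eq:mass}
\sum_{j\le d}\min\{\lambda_j,\gamma\}\ge k\gE_k-\frac N{2k}-k\Phi_k^2\ge\frac{k\gE_k}{2}\ge\frac Nk .
\end{equation}

\paragraph{The dataset.}
Place $q=\lfloor f/N\rfloor$ points at each of $e_1,\dots,e_N$, and the other $n-Nq\ge n-f$ points at $0$. We have $q\ge f/(2N)=n\gamma/4$. For $j\le d$, we have $n\lambda_j/2\ge2$, so $\lfloor n\lambda_j/2\rfloor\ge n\lambda_j/4$. By \eqref{eq:mass},
\[
\sum_{j\le d}\min\{q,\lfloor n\lambda_j/2\rfloor\}\ge\frac{Nn}{4k}.
\]
Hence there are integers $0\le n_j\le\min\{q,n\lambda_j/2\}$, for $j\le d$, with sum $L=\lfloor Nn/(4k)\rfloor$. Since $n\ge4k$, we have $L\ge Nn/(8k)$.

\paragraph{The clean sets.}
For $t\in\{1,\dots,N\}$, let $G_t$ contain all points at $0$ and, for each $j\le d$, exactly $n_j$ points of cluster $j+t$ modulo $N$. These sets have a common size $g\ge n-f>n/2$. Since $n_j/g\le\lambda_j$, each is $(\lambda,1)$-regular about $0$. Take the target
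\[
z=\frac1N\sum_t\mu_{G_t}=\frac{L}{Ng}\sum_{j\le N}e_j .
\]
Its first $N$ coordinates lie in $[\frac1{8k},\frac1{2k}]$, whereas all coordinates of $\mu_S$ are multiples of $1/k$. For every $S$, therefore,
\[
\frac1N\sum_t\Big(\|\mu_S-\mu_{G_t}\|^2-\|z-\mu_{G_t}\|^2\Big)=\|\mu_S-z\|^2\ge\frac{N}{64k^2}\ge\frac{\gE_k}{192}.
\]
Take the expectation over $S$ and choose the $t$ with the largest term. \qed

\subsection{\textsc{Tuning Is Necessary for Coefficient One}}\label{app:tune}

Let $D=R=1$ and $k\le n-f$. Take $n-f$ points at $0$, $f$ points at $1$, and $z=1/(2k)$. Suppose one selector had excess error at most $C\gE_k$ for all spectra at once.

The points at $0$ form a clean set with $\lambda=0$ and $\gE_k=0$, which forces $\E\mu_S^2\le z^2$. Since $\mu_S\le k\mu_S^2$, we get $\E\mu_S\le1/(4k)$. For $G=[n]$, the excess is then
\[
\E\mu_S^2-z^2+2\psi(z-\E\mu_S)\ge\frac{\psi}{2k}-\frac1{4k^2}.
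\]
Since $\gE_k\le1/k^2$, this is a contradiction when $\psi k$ is large.

\section{\textsc{Proof of Theorem~\ref{th:det}}}

Enumerate all centers $c\in\{x_1,\dots,x_n\}$, all radii $\rho\in\{\|x_i-c\|:i\in[n]\}$ and all dimensions $s$. For each triple, move the origin to $c$ and set $I=\{i:\|x_i-c\|\le\rho\}$. Skip the triple if $|I|<k$ or if $s$ exceeds the rank of the resulting matrix $M$. Otherwise, let $V$ be spanned by $s$ leading eigenvectors of $M$, minimize $J$, and round deterministically with $a=z$. Return the candidate whose mean is closest to $z$.

Fix $G$. Some clean point $c$ has $\|c-\mu_G\|\le\sigma$. Take $\rho=\max_{i\in G}\|x_i-c\|\le2R$, so that $I\supseteq G$. The clean second moment about $c$ is $M'=\Sigma+(\mu_G-c)(\mu_G-c)^\top$, where $\Sigma$ is the clean covariance. In \eqref{eq:var}, we may either add $\mu_G-c$ to the subspace that is optimal for $\Sigma$, or pay its squared norm. Hence
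\[
A_{M'}(\gamma)\le A_\Sigma(\gamma)+\min\{\gamma,\sigma^2\}\le2A_\Sigma(\gamma)\le2A(\gamma).
\]
The same holds for $\gamma=\infty$, by taking traces.

Let $\gamma\ge R^2/k$. The subspace that Algorithm~\ref{alg} assigns to the threshold $4\gamma\ge(2R)^2/k$ is among those enumerated. For that candidate, Lemma~\ref{lem:round} and $J(\hat p)\le J(p^G)$ give
\[
\|\mu_S-z\|^2\le\|z-\mu_G\|^2+\ell(p^G)+\frac{3s(2R)^2}{2k^2}.
\]
By Lemma~\ref{lem:cost} with radius $2R$, the last two terms sum to at most
\[
\frac{5A_{M'}(4\gamma)}{k}+\frac{3\psi(2R)^4}{4\gamma k^2}\le\frac{40A(\gamma)}{k}+\frac{12\psi R^4}{\gamma k^2}.
\]
For the threshold $0$, they sum to at most $6DR^2/k^2$. The returned subset is at least as close to $z$ as each of these candidates, which proves the first inequality. The second follows from the triangle inequality. \qed

\section{\textsc{Proofs of Lemmas~\ref{lem:gm} and~\ref{lem:est}}}\label{app:est}

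\begin{proof}[Proof of Lemma~\ref{lem:gm}]
Let $r_i=\|x_i-z\|$, and assume $\delta=\|z-\mu_G\|>0$. The subgradient condition gives vectors $u_i$ with $\|u_i\|\le1$, $x_i-z=r_iu_i$ and $\sum_iu_i=0$. Put $c_i=\langle u_i,\mu_G-z\rangle/\delta\in[-1,1]$. Since $\max\{c_i,0\}^2\le(1+c_i)/2$, these squares sum to at most $n/2$. By Cauchy--Schwarz,
\[
|G|\,\delta=\sum_{i\in G}r_ic_i\le\sqrt{|G|(\sigma^2+\delta^2)}\,\sqrt{n/2}.
\]
Thus $\delta^2\le n\sigma^2/(2|G|-n)\le\sigma^2/(1-2\psi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Put $m=n-f$, $\alpha=f/m$ and $\kappa=f/(m-f)$, so that $b=\min\{\sqrt{\kappa\lambda_1},\alpha R\}$. We first assume $|G|=m$, and write $B=[n]\setminus G$.

\emph{First candidate.} Minimize $\Lambda$ over $w\in[0,1]^n$ and symmetric matrices $W$, subject to
\[
\sum_iw_i=m,\quad 0\le W_{ij}\le w_i,\quad \sum_jW_{ij}=mw_i,\quad
\sum_{i,j}W_{ij}(x_i-x_j)(x_i-x_j)^\top\preceq2m^2\Lambda\,\mathrm{Id}.
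\]
The choice $w=\mathbf 1_G$, $W=ww^\top$ shows that the optimum has $\Lambda\le\lambda_1$. Let $z_1=\frac1m\sum_iw_ix_i$ for an optimal solution.

For $i\in B$, the constraints give $\sum_{j\in G}W_{ij}\ge(m-f)w_i$. On $B\times G$, define $\pi_{ij}=w_iW_{ij}/\sum_{l\in G}W_{il}$, with $\pi_{ij}=0$ if $w_i=0$. Then $\pi_{ij}\le W_{ij}/(m-f)$. The row sums of $\pi$ are $w_i$, its column sums are at most $\kappa$, and its total mass is at most $f$.

Fix a unit vector $v$, and let $a_i=\langle v,x_i-\mu_G\rangle$. Since $\sum_{j\in G}a_j=0$,
\[
m\langle v,z_1-\mu_G\rangle=\sum_{B\times G}\pi_{ij}(a_i-a_j)+\sum_{B\times G}\pi_{ij}a_j-\sum_{j\in G}(1-w_j)a_j .
\]
Symmetry of $W$ gives $\sum_{B\times G}W_{ij}(a_i-a_j)^2\le m^2\Lambda$. By Cauchy--Schwarz, the first sum is at most $m\sqrt{\kappa\Lambda}$. On $G$ we have $|a_j|\le R$, $\sum_ja_j^2\le m\lambda_1$ and $\sum_j(1-w_j)\le f$. So the second and third sums are bounded in absolute value by $\min\{fR,\sqrt{f\kappa m\lambda_1}\}$ and $\min\{fR,\sqrt{fm\lambda_1}\}$, respectively. Each is at most $mb$, so
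\[
\|z_1-\mu_G\|\le\sqrt{\kappa\Lambda}+2b .
\]

\emph{Second candidate.} Let $r$ be the least radius of a ball that is centered at a data point and contains at least $m$ points. Then $r\le2R$. Let $C$ index $m$ points of that ball, and set $z_2=\mu_C$. The overlap $O=C\cap G$ has size $(1-\theta)m$ with $\theta\le\alpha$. If $\theta=0$, then $z_2=\mu_G$. Otherwise,
\[
\mu_C-\mu_O=\theta(\mu_{C\setminus O}-\mu_O),\qquad \mu_G-\mu_O=\theta(\mu_{G\setminus O}-\mu_O).
\]
These vectors have norms at most $2\alpha r$ and $2\alpha R$. The law of total variance gives $\theta(1-\theta)\|\mu_{G\setminus O}-\mu_O\|^2\le\lambda_1$, so also $\|\mu_G-\mu_O\|^2\le\theta\lambda_1/(1-\theta)\le\kappa\lambda_1$. Hence
\[
\|z_2-\mu_G\|\le2\alpha r+2b .
\]

\emph{Choosing between them.} Output $z=z_1$ if $\sqrt{\kappa\Lambda}\le2\alpha r$, and $z=z_2$ otherwise. Since $\min\{\sqrt{\kappa\Lambda},2\alpha r\}\le4b$, the error is at most $6b$.

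Finally, suppose $|G|>m$. Each $m$-subset $G'\subset G$ has radius at most $2R$ about its own mean, and covariance at most twice that of $G$. Thus $\|z-\mu_{G'}\|\le12b$. Since $\mu_G$ is the average of the $\mu_{G'}$, the lemma follows.
\end{proof}

\section{\textsc{Proof of Theorem~\ref{th:total}}}

\paragraph{Upper bound.}
We first show that $\gE_k\le b^2+\frac54\Phi_k^2$. If $\lambda_1<R^2/k$, then $\gamma=\infty$ gives $\gE_k\le\Phi_k^2$. Otherwise $\Phi_k^2\ge R^2/k^2$, and $\gamma=R^2/k$ gives $\gE_k\le\Phi_k^2+\psi R^2/k$. In that case,
\[
\frac{\psi R^2}{k}\le\min\Big\{\psi\lambda_1,\ \psi^2R^2+\frac{R^2}{4k^2}\Big\}\le b^2+\frac{\Phi_k^2}{4}.
\]
Now apply Theorem~\ref{th:det} to the target of Lemma~\ref{lem:est}:
\[
\|\mu_S-\mu_G\|\le24b+\sqrt{40b^2+50\Phi_k^2}\le31b+8\Phi_k .
\]

\paragraph{Lower bound.}
Lemma~\ref{lem:clean} gives an instance with error at least $\Phi_k/14$. If $f=0$, then $b=0$ and we are done. Otherwise we use the standard two-point argument. Let $\alpha=f/(n-f)$ and
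\[
a=\min\Big\{R,\ \sqrt{\lambda_1/(\alpha(1-\alpha))}\Big\}.
\]
On a line, place $f$ points at $-a$, $n-2f$ points at $0$, and $f$ points at $a$. Deleting either outer group leaves a clean set with radius at most $R$ and variance $\alpha(1-\alpha)a^2\le\lambda_1$. The two clean means are $\pm\alpha a=\pm b$. The selector sees the same data in both cases, so its expected error is at least $b$ in one of them. Finally, $\max\{b,\Phi_k/14\}\ge(b+\Phi_k)/15$. \qed

\end{document}
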